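\documentclass[leqno,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gw}{\mathsf{GW}}
\newcommand{\pgw}{\mathsf{PGW}}
\newcommand{\mpgw}{\mathsf{mPGW}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Dlen}{\overline{\mathsf{D}}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\mdp}{\mathsf{mid}}
\newcommand{\cL}{\mathcal{L}}

\title{Sharp limits on interpolation for robust partial\\ Gromov-Wasserstein distances of finite order}
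\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) distances are geodesic, which makes them useful for interpolating and averaging shapes. Chhoa et al.\ turned the partial GW problem into a metric $\mpgw_p^k$ that is robust to outliers, by balancing discarded mass against distortion. We ask whether this metric also supports interpolation. For every finite exponent $p\ge1$ and every scale $k>0$, on compact metric measure spaces with no bound on the diameter, we show that it does not, and we determine the extent of the failure. Among pairs at distance at most $\delta$, the worst-case distance from a best possible midpoint to the farther endpoint is exactly $\min\{\delta,1/2\}$. Thus, in the worst case, nothing improves on choosing an endpoint or taking a disjoint union. The induced length metric is at most three times $\mpgw_p^k$, and the factor three is optimal. Both lower bounds come from one construction over a finite affine plane, in which the outliers hold the other distances in place through tight triangle inequalities. The construction also shows that contamination by outliers and GW perturbation do not commute. A simpler example shows that approximate midpoints already fail to exist for weighted point clouds in the plane.
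\end{abstract}

\section{Introduction}

Once two shapes have been registered, a common next step is to deform one into the other, or to average them. This step underlies barycenter computations and statistics for point clouds, meshes and networks \cite{PCS,CN}. The \textit{Gromov-Wasserstein (GW)} framework of M\'emoli \cite{Memoli} is well suited to it. An object is modeled as a compact metric space with a probability measure, and two objects are compared through
\begin{equation}\label{eq:gw}
\gw_p(X,Y)=\inf_\pi \|d_X-d_Y\|_{L^p(\pi\otimes\pi)},
\end{equation}
where $\pi$ ranges over couplings of the two measures. Sturm \cite{Sturm} showed that this distance is geodesic: one fixes an optimal coupling and interpolates linearly between the two metrics.

A coupling must account for every point, including outliers. Chapel et al.\ \cite{Chapel} therefore minimize the distortion in \eqref{eq:gw} over partial couplings of a prescribed mass $m$. The optimal value $\mpgw_{m,p}$ is not a metric. Chhoa et al.\ \cite{Chhoa}, adapting an idea of Raghvendra et al.\ \cite{RSZ}, obtain a metric by giving discarded mass and distortion a common budget:
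\begin{equation}\label{eq:robust}
\mpgw_p^k(X,Y)=\inf\{r\in[0,1] : \mpgw_{1-r,p}(X,Y)\le kr\}.
\end{equation}
Here $k>0$ sets the scale. Relocating a fraction $r$ of the mass of one space changes \eqref{eq:robust} by at most $r$.

This paper asks whether the metric theorem of \cite{Chhoa} can be strengthened to a counterpart of Sturm's theorem. There are good reasons to expect so. One can interpolate the distances on the matched part while gradually exchanging the outliers of $X$ for those of $Y$, and this works if the intermediate objects may be arbitrary networks. For $p=\infty$, moreover, \eqref{eq:robust} is a form of Gromov's box distance, which is geodesic \cite{KNS}. Nevertheless, the answer for finite $p$ is negative. A single outlier can lie in tight triangles with many pairs of matched points. Changing the distances within those pairs is cheap, but the accompanying changes in their distances to the outlier are very expensive. The outliers therefore have to be removed before the rest of the space can move.

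\paragraph{Main Contributions and Outline.}
Write $\D=\mpgw_p^k$, with $1\le p<\infty$ and $k>0$. Section \ref{sec:basics} sets up notation and describes the interpolations that always exist (Proposition \ref{prop:upper}).

Section \ref{sec:locking} contains the examples. We first give weighted planar point clouds with no approximate midpoint (Theorem \ref{thm:planar}). We then use the lines of a finite affine plane to build a pair in which the outliers of $X$ prevent certain distances from growing, while the outliers of $Y$ prevent the same distances from shrinking. The resulting estimate, Theorem \ref{thm:locking}, is our main technical result.

In Section \ref{sec:consequences} we deduce that the constructions of Section \ref{sec:basics} are optimal. Theorem \ref{thm:midpoints} states that, for every $\delta\in(0,1]$,
\[
\sup_{\D(X,Y)\le\delta}\ \inf_M\ \max\{\D(X,M),\D(M,Y)\}=\min\{\delta,\tfrac12\},
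\]
whereas a length metric would give at most $\delta/2$. Theorem \ref{thm:length} states that the induced length metric $\Dlen$ satisfies
\[
\D\le\Dlen\le 3\,\D,
\]
and that $3$ cannot be replaced by a smaller number. These are worst-case statements over spaces of arbitrary diameter; for $p>2$, the factor $3$ remains optimal under any diameter bound. Corollary \ref{cor:order} shows that contamination and GW perturbation do not commute.

Section \ref{sec:related} discusses earlier work. It also treats the normalized variant $\pgw_p^k$ of \cite{Chhoa}, which coincides with $\D$ when $p=2$. The midpoint theorem holds for that variant too, but we find that it satisfies the triangle inequality only when $p\ge2$ (Proposition \ref{prop:normalized}). This is why we work with \eqref{eq:robust}.

\section{Basics of Robust Partial Gromov-Wasserstein Distances}\label{sec:basics}

In this section $p\in[1,\infty]$ and $k>0$ are arbitrary. Numbered references to \cite{Chhoa} are to its arXiv version.

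\subsection{Partial Couplings and the Robust Metric}

\paragraph{Registrations.}
A \textbf{pmm-space} $X=(X,d_X,\mu_X)$ is a compact metric space with a Borel probability measure. We write $|\pi|$ for the total mass of a measure $\pi$. A \textbf{partial coupling} of $X$ and $Y$ is a nonnegative measure $\pi$ on $X\times Y$ whose marginals satisfy $\pi_X\le\mu_X$ and $\pi_Y\le\mu_Y$. Its \textbf{distortion} is
\[
\dis_p(\pi)=\|d_X-d_Y\|_{L^p(\pi\otimes\pi)},
\]
and $\mpgw_{m,p}(X,Y)$ is the infimum of $\dis_p(\pi)$ over partial couplings of mass $m$.

\begin{definition}[Registrations]
An \textbf{$(r,t)$-registration} of $X$ and $Y$ is a partial coupling $\pi$ with $|\pi|\ge1-r$ and $\dis_p(\pi)\le t$.
\end{definition}

We abbreviate the quantity \eqref{eq:robust}, which is \cite[Definition 4.4]{Chhoa}, to $\D(X,Y)$. Scaling a partial coupling down does not increase its distortion. Hence an $(r,kr)$-registration implies $\D(X,Y)\le r$. Conversely, one exists whenever $\D(X,Y)<r$.

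\paragraph{Gluing.}
The next lemma is implicit in the proofs of \cite[Theorem 4.5]{Chhoa} and \cite[Proposition 2.1]{GNG}.

\begin{lemma}[Gluing of Partial Couplings]\label{lem:glue}
For $1\le i\le n$, let $\pi_i$ be a partial coupling of $X_{i-1}$ and $X_i$ with $|\pi_i|\ge1-r_i$. There is a nonnegative measure $\gamma$ on $X_0\times\dots\times X_n$ with $|\gamma|\ge1-\sum_i r_i$ whose marginal on $X_{i-1}\times X_i$ is at most $\pi_i$ for each $i$.
\end{lemma}

\begin{proof}
Extend $\pi_i$ to an exact coupling $\hat\pi_i$ by adding any coupling of the two unmatched measures, and let $f_i=d\pi_i/d\hat\pi_i\in[0,1]$. The classical gluing lemma \cite[Chapter 1]{Villani} gives a probability measure $\hat\gamma$ with consecutive marginals $\hat\pi_i$. Put $\gamma=(\prod_i f_i)\hat\gamma$. Its marginals are at most $f_i\hat\pi_i=\pi_i$, and the mass bound follows from $\prod_i f_i\ge1-\sum_i(1-f_i)$.
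\end{proof}

Together with Minkowski's inequality, the lemma gives
\begin{equation}\label{eq:shifted}
\mpgw_{1-r_1-r_2,p}(X,Z)\le\mpgw_{1-r_1,p}(X,Y)+\mpgw_{1-r_2,p}(Y,Z)\qquad(r_1+r_2\le1),
\end{equation}
and hence the triangle inequality for $\D$. We identify spaces at distance zero.

\subsection{Midpoints and Paths}

\begin{definition}[Midpoint Radius and Length Metric]
The \textbf{midpoint radius} of $X$ and $Y$ is
\[
\mdp(X,Y)=\inf_M\max\{\D(X,M),\D(M,Y)\},
\]
where $M$ ranges over all pmm-spaces. The \textbf{induced length metric} $\Dlen(X,Y)$ is the infimum of the $\D$-lengths of continuous paths of pmm-spaces from $X$ to $Y$.
\end{definition}

We always have $\mdp\ge\D/2$ and $\Dlen\ge\D$. If $\D$ were a length metric, both would be equalities \cite[Chapter 2]{BBI}.

\begin{proposition}[Interpolations That Always Exist]\label{prop:upper}
For all pmm-spaces $X$ and $Y$,
\[
\mdp(X,Y)\le\min\{\D(X,Y),\tfrac12\}\quad\text{and}\quad\Dlen(X,Y)\le3\,\D(X,Y).
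\]
\end{proposition}

\begin{proof}
Fix $R$ larger than both diameters. For the first bound, take either $M=X$ or $M=X\sqcup Y$ with measure $\frac12(\mu_X+\mu_Y)$ and all cross distances equal to $R$. The latter has a $(\frac12,0)$-registration with each of $X$ and $Y$.

For the second bound, let $r>\D(X,Y)$ and let $\pi$ be an $(r,kr)$-registration. We build three paths, each parametrized by $\tau\in[0,1]$. In each, $\star$ is an extra point at distance $R$ from all others, carrying the mass needed to make the total equal to one.

The first path is $X\sqcup\{\star\}$ with the measure $\pi_X+(1-\tau)(\mu_X-\pi_X)$ on $X$. The measures at times $\tau$ and $\tau'$ have a common part of mass at least $1-|\tau-\tau'|r$, which can be matched to itself with no distortion.

The second path is $(X\times Y)\sqcup\{\star\}$, with measure $\pi$ and metric $(1-\tau)d_X+\tau d_Y$ on $X\times Y$. At $\tau=0,1$ we identify points at distance zero. The diagonal coupling between times $\tau$ and $\tau'$ has distortion at most $|\tau-\tau'|kr$.

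The third path is the analogue of the first for $Y$, run backwards. The three paths concatenate to a path from $X$ to $Y$, and each is $r$-Lipschitz for $\D$.
\end{proof}

In two neighboring settings, the three steps can be carried out simultaneously. In both remarks below, $\pi\neq0$ is an $(r,kr)$-registration.

\begin{remark}[Networks]\label{rem:networks}
Suppose that intermediate objects may carry symmetric kernels that need not satisfy the triangle inequality. On $(X\times Y)\sqcup X\sqcup Y$, use the measures $\pi$, $(1-\tau)(\mu_X-\pi_X)$ and $\tau(\mu_Y-\pi_Y)$. Use the kernel $(1-\tau)d_X+\tau d_Y$ within $X\times Y$, the kernel $0$ between $X$ and $Y$, and the kernel $d_X$ (respectively $d_Y$) on the remaining pairs involving $X$ (respectively $Y$). Matching the common parts of the measures shows that this path is $r$-Lipschitz. The obstructions below are therefore due entirely to the triangle inequality in the intermediate space.
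\end{remark}

\begin{remark}[The case $p=\infty$]\label{rem:infty}
Here $|d_X-d_Y|\le kr$ on $(\operatorname{supp}\pi)^2$. The usual Gromov-Hausdorff construction \cite[Section 7.3]{BBI}, followed by a Kuratowski embedding, places $X$ and $Y$ isometrically in a Banach space with $\|x-y\|\le kr/2$ on $\operatorname{supp}\pi$. Move the matched mass along segments and exchange the unmatched mass linearly. This path is $r$-Lipschitz, so $\Dlen=\D$, in agreement with \cite{KNS}.
\end{remark}

\section{Locking by Outliers}\label{sec:locking}

\begin{convention}
From now on $1\le p<\infty$, unless stated otherwise.
\end{convention}

Small average distortion usually says nothing about a particular pair of points. The next lemma shows that it does constrain a pair that lies in nearly tight triangles with a set of sufficient mass.

\begin{lemma}[Witnesses]\label{lem:witness}
Let $\pi$ be a partial coupling of $X$ and $M$ with $\dis_p(\pi)\le K$, and let $\theta,\lambda>0$. There is a Borel set $G\subset X\times M$ with
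\[
\pi\big((X\times M)\setminus G\big)\le\frac2\lambda\Big(\frac K\theta\Big)^p
\]
and the following property. If $(x,z),(x',z')\in G$ and $W\subset X$ is a Borel set with $\pi_X(W)\ge\lambda$, then
\[
\inf_{a\in W}|d_X(x,a)-d_X(x',a)|-2\theta\ \le\ d_M(z,z')\ \le\ \sup_{a\in W}\big(d_X(x,a)+d_X(a,x')\big)+2\theta.
\]
\end{lemma}

\begin{proof}
Put $e(x,z)=\pi\{(a,z''):|d_X(x,a)-d_M(z,z'')|>\theta\}$ and $G=\{e<\lambda/2\}$. Markov's inequality gives $\int e\,d\pi\le(K/\theta)^p$, and a second application gives the mass bound. Since $e(x,z)+e(x',z')<\pi(W\times M)$, some $(a,z'')\in W\times M$ satisfies both
\[
|d_X(x,a)-d_M(z,z'')|\le\theta\quad\text{and}\quad|d_X(x',a)-d_M(z',z'')|\le\theta.
\]
Now apply the triangle inequality in $M$ to $z,z',z''$.
\end{proof}

\subsection{A Planar Counterexample}

The first example is a row of short vertical pairs with one outlier far above them. Collapsing the pairs is cheap once the outlier is gone, and very expensive while part of it remains.

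\begin{theorem}[Planar Point Clouds]\label{thm:planar}
Let $k>0$ and $0<\delta\le\eta<1/10$. There are finite weighted subsets $X,Y\subset\R^2$ with $\D(X,Y)\le\delta$ such that every pmm-space $M$ with $\D(X,M)<(1-\eta)\delta$ satisfies $\D(M,Y)\ge(1-10\eta)\delta$. In particular, $\mdp(X,Y)\ge(1-10\eta)\delta$.
\end{theorem}

\begin{proof}
Choose an integer $n\ge(4/\eta)^p/(\eta\delta^2)$ and put $h=k\delta(2n)^{1/p}$. Next choose $S>h$ so large that
\begin{equation}\label{eq:S}
k\delta(1-\delta)^{2/p}+\frac{h^2}{2S}\le k\delta
\quad\text{and}\quad
\Big(\frac{2k\delta}{S-h}\Big)^p\le\frac{\delta}{2n}.
\end{equation}
For $1\le j\le n$, call $\{(jS,0),(jS,h)\}$ a \textit{column}. Finally, choose $a=(0,H)$ with $H$ so large that the distances from $a$ to the two points of each column differ by at least $(1-\eta/2)h$. Let $X$ consist of the columns, with mass $1-\delta$ spread uniformly, and the point $a$, with mass $\delta$. Let $Y=\{(jS,0):1\le j\le n\}$ with the uniform measure.

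Projecting the columns onto $Y$ gives a partial coupling of mass $1-\delta$. It distorts pairs of distinct points in a common column by $h$, and these pairs have measure $(1-\delta)^2/(2n)$. It distorts all other pairs by at most $h^2/(2S)$. By \eqref{eq:S}, $\D(X,Y)\le\delta$.

Suppose that $\D(X,M)<(1-\eta)\delta$ and $\D(M,Y)<s\le\delta$. Take a $((1-\eta)\delta,k\delta)$-registration $\pi_1$ of $X$ and $M$, and a $(\delta,ks)$-registration $\pi_2$ of $M$ and $Y$. Then $\pi_1(\{a\}\times M)\ge\eta\delta$. Apply Lemma \ref{lem:witness} to $\pi_1$ with $\theta=\eta h/4$, $\lambda=\eta\delta$ and $W=\{a\}$. The complement of $G$ has mass at most $(4/\eta)^p/(n\eta\delta)\le\delta$. Whenever $(x,z),(x',z')\in G$ and $\{x,x'\}$ is a column, we have
\begin{equation}\label{eq:planarlock}
d_M(z,z')\ge(1-\eta)h.
\end{equation}

Glue $\pi_1$ and $\pi_2$, and restrict the result to the points $(x,z,y)$ with $x\ne a$ and $(x,z)\in G$. This gives a measure $\gamma$ with $|\gamma|\ge1-4\delta$. Let $u_j,v_j\le1/(2n)$ be its masses over the two points of column $j$. Since $(\frac1{2n}-u_j)(\frac1{2n}-v_j)\ge0$, the pairs for which $\{x,x'\}$ is a column have $\gamma\otimes\gamma$-measure
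\[
2\sum_ju_jv_j\ge\frac{|\gamma|}n-\frac1{2n}\ge\frac{1-8\delta}{2n}.
\]
If such a pair has $y\ne y'$, then $|d_X-d_Y|\ge S-h$. Since $\|d_X-d_Y\|_{L^p(\gamma\otimes\gamma)}\le2k\delta$, the second condition in \eqref{eq:S} bounds the measure of these exceptions by $\delta/(2n)$. On the remaining pairs, $d_Y=0$ and \eqref{eq:planarlock} holds. Therefore
\[
ks\ge\dis_p(\pi_2)\ge(1-\eta)h\Big(\frac{1-9\delta}{2n}\Big)^{1/p}\ge(1-10\eta)k\delta.\qedhere
\]
\end{proof}

\subsection{Two Opposing Locks}

In the planar example only $X$ has an outlier, and the estimate requires $\delta$ to be small. For sharp constants we need outliers of $X$ that keep certain distances short, and outliers of $Y$ that keep the same distances long.

These requirements compete. An outlier that keeps many pairs short also keeps the cross distances between those pairs short, and likewise for long. So an outlier of $X$ and an outlier of $Y$ should act on few common pairs. On the other hand, any fixed fraction of the outliers of either space must act on almost all pairs. Lines in an affine plane meet both conditions.

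\paragraph{The spaces.}
Fix $\delta\in(0,\frac12]$, an odd prime $q$, and lengths $0<h\le L$. Split the $q+1$ directions of the plane $\F_q^2$ into two equal classes. Let $\cL_A$ and $\cL_B$ be the corresponding families of lines. Each has $q(q+1)/2$ members, and each point lies on a fraction $1/q$ of the lines of each family. Define
\[
C=\F_q^2\times\{1,\dots,q\},\qquad A=\cL_A,\qquad B=\cL_B\times\{-1,1\}^q.
\]
We call $\{i\}\times\{1,\dots,q\}$ the \textbf{column} over $i\in\F_q^2$. Put $X=C\sqcup A$ and $Y=C\sqcup B$. In each space, spread mass $1-\delta$ uniformly on $C$ and mass $\delta$ uniformly on the rest.

For distinct points $c=(i,u)$ and $c'=(j,v)$ of $C$, set
\[
\begin{array}{l|cc}
 & d_X(c,c') & d_Y(c,c')\\ \hline
i=j & 20L & 20L+h\\
i\ne j\text{, joined by a line of }\cL_A & 18L & 18L\\
i\ne j\text{, joined by a line of }\cL_B & 22L & 22L
\end{array}
\]
Distinct points of $A$ are at distance $13L$, and distinct points of $B$ are at distance $40L$. Finally, for $\ell\in A$ and $(\ell,\sigma)\in B$ respectively, set
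\[
d_X\big(\ell,(i,u)\big)=\begin{cases}10L,&i\in\ell,\\13L,&i\notin\ell,\end{cases}
\qquad
d_Y\big((\ell,\sigma),(i,u)\big)=\begin{cases}40L+\sigma_u(10L+h/2),&i\in\ell,\\40L,&i\notin\ell.\end{cases}
\]

\begin{lemma}
The functions $d_X$ and $d_Y$ are metrics.
\end{lemma}

\begin{proof}
The nonzero values of $d_X$ are $10L,13L,18L,20L,22L$, so only a triangle with two sides equal to $10L$ could fail. If these sides meet in $C$, the third side is $13L$. If they meet at $\ell\in A$, the other two vertices lie over $\ell$, and the third side is $18L$ or $20L$.

In $Y$, nonzero distances within $C$ lie in $[18L,22L]$, and those involving $B$ lie in $[29L,51L]$. It remains only to check $|d_Y(b,c)-d_Y(b,c')|\le d_Y(c,c')$ for $b=(\ell,\sigma)$ and $c\ne c'$ in $C$. If both points lie over $\ell$, the left side is at most $20L+h$ and the right side is $20L+h$ or $22L$. Otherwise the left side is at most $11L$.
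\end{proof}

\paragraph{Surviving outliers.}
We next show that any fixed fraction of the outliers supplies witnesses for almost all pairs within columns.

\begin{lemma}[Surviving Outliers]\label{lem:survive}
Let $\eta\in(0,1)$, and let $\nu_A\le\mu_X|_A$ and $\nu_B\le\mu_Y|_B$ be nonnegative measures of mass at least $\eta\delta$. There are sets $C_A,C_B\subset C$, each omitting at most a fraction $24/(\eta q)$ of $C$, such that the following hold for distinct $c,c'$ in a common column.
\begin{enumerate}[(A)]
\item If $c,c'\in C_A$, then $\nu_A\{a:d_X(c,a)+d_X(a,c')=20L\}\ge\eta\delta/(8q)$.
\item If $c,c'\in C_B$, then $\nu_B\{b:|d_Y(c,b)-d_Y(c',b)|=20L+h\}\ge\eta\delta/(8q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be either $\nu_A$ or the projection of $\nu_B$ to $\cL_B$. Each line has $\nu$-mass at most $2\delta/q^2$. Put $\phi(i)=\nu\{\ell:i\in\ell\}$, and let $i$ be uniform in $\F_q^2$. Each event $\{i\in\ell\}$ has probability $1/q$. Distinct lines share at most one point, so these events have nonpositive pairwise covariances. Hence
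\[
\mathbb E\phi=\frac{|\nu|}q,\qquad\operatorname{Var}\phi\le\frac1q\sum_\ell\nu(\ell)^2\le\frac{2\delta|\nu|}{q^3}.
\]
Call $i$ \textit{light} if $\phi(i)<\eta\delta/(2q)$. A light point satisfies $|\phi(i)-\mathbb E\phi|>|\nu|/(2q)$. By Chebyshev's inequality, the fraction of light points is at most $8\delta/(|\nu|q)\le8/(\eta q)$.

For (A), let $C_A$ be the union of the columns over points that are not light for $\nu_A$. Every line of $\cL_A$ through such a point satisfies the equality in (A).

For (B), fix a point $i$ that is not light for $\nu_B$. Let $f$ be the density, with respect to the uniform probability on $\{-1,1\}^q$, of the law of $\sigma$ under $\nu_B$ conditioned on $i\in\ell$. Since $\nu_B\le\mu_Y|_B$, we have $f\le(\delta/q)/\phi(i)\le2/\eta$. The functions $\sigma_u\sigma_v$ with $u<v$ are orthonormal, so Bessel's inequality gives
\[
\sum_{u<v}\langle f,\sigma_u\sigma_v\rangle^2\le\|f\|_2^2\le\frac2\eta.
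\]
Thus at most $8/\eta$ pairs have $\langle f,\sigma_u\sigma_v\rangle>1/2$. Remove both members of each such pair from the column over $i$. For any two remaining indices $u\ne v$, the conditional probability that $\sigma_u\ne\sigma_v$ is at least $1/4$. The event $\{i\in\ell,\ \sigma_u\ne\sigma_v\}$ therefore has $\nu_B$-mass at least $\eta\delta/(8q)$, and on it the equality in (B) holds. Let $C_B$ consist of the remaining points in the columns that are not light. It omits at most a fraction $(8+16)/(\eta q)$ of $C$.
\end{proof}

\subsection{The Locking Theorem}

We can now prove the main estimate. It says that if $M$ keeps some of the outliers of $X$, and $N$ keeps some of those of $Y$, then essentially all of the distortion between $X$ and $Y$ is still present between $M$ and $N$. The statement concerns partial couplings and does not involve $k$.

\begin{theorem}[Locking]\label{thm:locking}
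Let $1\le p<\infty$, $\kappa\ge1$, $\eta\in(0,1)$, $\delta\in(0,\frac12]$ and $t>0$. There are finite pmm-spaces $X$ and $Y$ with the following properties.
\begin{enumerate}[(A)]
\item $X$ and $Y$ have a $(\delta,t)$-registration.
\item Let $M,N$ be pmm-spaces and $r_1,r_2\in[0,(1-\eta)\delta]$. Suppose that $X$ and $M$ have an $(r_1,\kappa t)$-registration, and that $Y$ and $N$ have an $(r_2,\kappa t)$-registration. Then every partial coupling $\pi$ of $M$ and $N$ satisfies
\begin{equation}\label{eq:locking}
\dis_p(\pi)\ge(1-\eta)\,t\left(\frac{(|\pi|-r_1-r_2-\eta)_+}{1-\delta}\right)^{2/p}.
\end{equation}
\item Both diameters are at most $\Gamma\,t\,\delta^{-2/p}$, where $\Gamma$ depends only on $p,\kappa,\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\beta=(4\kappa/\eta)^p$ and $Q=200\beta/(\eta^2\delta)$. By Bertrand's postulate there is a prime $q\in[Q,2Q]$. Use the spaces above with
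\[
h=t\Big(\frac q{1-\delta}\Big)^{2/p},\qquad L=\frac{24\kappa}{\eta^2}\,h.
\]
Both diameters are at most $51L$, which gives (C). The diagonal coupling on $C$ has mass $1-\delta$. It distorts only pairs within a column, which have measure $(1-\delta)^2/q^2$, and it distorts them by at most $h$. This gives (A).

For (B), let $\pi_1$ and $\pi_2$ be the given registrations, on $X\times M$ and $Y\times N$ respectively. Put $m=|\pi|-r_1-r_2$. The right side of \eqref{eq:locking} is at most $4t$, and it vanishes if $m\le\eta$. We may therefore assume that $m>\eta$ and $\dis_p(\pi)\le4t$.

\smallskip\noindent\textit{Step 1: the two locks.}
Since $C$ has mass $1-\delta$, we have $\pi_1(A\times M)\ge\eta\delta$ and $\pi_2(B\times N)\ge\eta\delta$. Apply Lemma \ref{lem:survive} to the corresponding marginals on $A$ and $B$ to obtain $C_A$ and $C_B$. Apply Lemma \ref{lem:witness} to $\pi_1$ and $\pi_2$, with $K=\kappa t$, $\theta=\eta h/4$ and $\lambda=\eta\delta/(8q)$, to obtain $G_1$ and $G_2$. Since $(K/\theta)^p\le\beta/q^2$, the complement of each has mass at most $16\beta/(\eta\delta q)$.

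Take for $W$ the sets in Lemma \ref{lem:survive}. If $(x,z),(x',z')\in G_1$, and $x,x'\in C_A$ are distinct points of one column, then
\begin{equation}\label{eq:short}
d_M(z,z')\le20L+\eta h/2.
\end{equation}
If $(y,w),(y',w')\in G_2$, and $y,y'\in C_B$ are distinct points of one column, then
\begin{equation}\label{eq:long}
d_N(w,w')\ge20L+h-\eta h/2.
\end{equation}

\smallskip\noindent\textit{Step 2: columns are matched to columns.}
Lemma \ref{lem:glue} gives a measure $\gamma$ on $X\times M\times N\times Y$ with $|\gamma|\ge m$. By Minkowski's inequality,
\[
\|d_X-d_Y\|_{L^p(\gamma\otimes\gamma)}\le2\kappa t+4t\le6\kappa t.
\]
Let $E$ be the set of pairs on which $|d_X-d_Y|\ge2L$. Then
\begin{equation}\label{eq:E}
(\gamma\otimes\gamma)(E)\le\Big(\frac{3\kappa t}L\Big)^p\le\frac{\eta^2}{8q^2}.
\end{equation}
The only value of $d_Y$ in $(18L,22L)$ is $20L+h$. So, outside $E$, if $x,x'$ are distinct points of one column, then so are $y,y'$.

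No value of $d_Y$ is within $2L$ of $13L$, so every pair with distinct $x,x'\in A$ lies in $E$. The pairs with $x=x'\in A$ have measure at most $2\delta^2/q^2$. Hence $\gamma\{x\in A\}^2\le\frac1{8q^2}+\frac1{2q^2}$, and in particular $\gamma\{x\in A\}\le1/q$.

\smallskip\noindent\textit{Step 3: counting locked pairs.}
Let $U$ be the set of $(x,z,w,y)$ with
\[
x\in C_A,\qquad(x,z)\in G_1,\qquad y\in C_B\cup B,\qquad(y,w)\in G_2.
\]
By the preceding bounds and the choice of $q$,
\[
\gamma(U)\ge m-\frac1q-\frac{48}{\eta q}-\frac{32\beta}{\eta\delta q}\ge m-\frac{81\beta}{\eta\delta q}\ge m-\frac\eta2.
\]
There are $q^2$ columns. By the Cauchy-Schwarz inequality, the pairs in $U\times U$ with $x,x'$ in a common column have measure at least $\gamma(U)^2/q^2$. Discard those with $x=x'$, which have measure at most $q^{-3}\le\eta^2/(8q^2)$, and those in $E$. By \eqref{eq:E}, what remains has measure at least
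\[
\frac1{q^2}\left(\Big(m-\frac\eta2\Big)^2-\frac{\eta^2}4\right)\ge\frac{(m-\eta)^2}{q^2},
\]
where we used $m>\eta$. For each remaining pair, Step 2 shows that $y,y'$ are distinct points of one column, so they lie in $C_B$. Both \eqref{eq:short} and \eqref{eq:long} apply, and $d_N-d_M\ge(1-\eta)h$. The marginal of $\gamma$ on $M\times N$ is at most $\pi$, so
\[
\dis_p(\pi)^p\ge(1-\eta)^ph^p\,\frac{(m-\eta)^2}{q^2}.
\]
Substituting the value of $h$ gives \eqref{eq:locking}.
\end{proof}

\section{Sharp Limits on Interpolation}\label{sec:consequences}

We now apply Theorem \ref{thm:locking} to show that both bounds in Proposition \ref{prop:upper} are optimal.

\subsection{Midpoints and Barycenters}

\begin{theorem}[Worst-Case Midpoint Radius]\label{thm:midpoints}
Let $1\le p<\infty$, $k>0$ and $\delta\in(0,1]$. Then
\[
\sup\{\mdp(X,Y):\D(X,Y)\le\delta\}=\min\{\delta,\tfrac12\},
\]
and the supremum is unchanged if $X$ and $Y$ are required to be finite.
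\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:upper}. For the lower bound, we may assume by monotonicity that $\delta\le\frac12$. Fix $\eta\in(0,\frac12)$ and apply Theorem \ref{thm:locking} with $t=k\delta$ and $\kappa=1$. Then $\D(X,Y)\le\delta$.

Suppose that some $M$ is at distance less than $(1-2\eta)\delta$ from both $X$ and $Y$. Use part (B) with $N=M$, $r_1=r_2=(1-2\eta)\delta$, and the diagonal coupling $\pi$. The left side of \eqref{eq:locking} is zero. The right side is positive, since $1-r_1-r_2-\eta\ge\eta$. This contradiction shows that $\mdp(X,Y)\ge(1-2\eta)\delta$. Now let $\eta\to0$.
\end{proof}

\begin{remark}[Barycenters]
For the pair in this proof, every $M$ with $\D(X,M)^2+\D(M,Y)^2\le\D(X,Y)^2$ lies within $2\sqrt\eta\,\delta$ of $X$ or of $Y$. Indeed, one of the two squares is at least $(1-2\eta)^2\delta^2$. So any candidate barycenter that does as well as an input is close to an input.
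\end{remark}

\subsection{The Induced Length Metric}

At small scales more is true. Two balls whose radii almost equal the distance between their centers can be almost as far apart as the centers themselves.

\begin{proposition}[Separated Balls]\label{prop:balls}
Let $k>0$ and $0<\delta\le\eta<1/10$. There are finite pmm-spaces $X,Y$ with $\D(X,Y)\le\delta$ such that, for all pmm-spaces $M$ and $N$,
\[
\D(X,M)<(1-\eta)\delta\ \text{ and }\ \D(N,Y)<(1-\eta)\delta\quad\Longrightarrow\quad\D(M,N)\ge(1-9\eta)\delta.
\]
Their diameters are at most $\Gamma k\delta^{1-2/p}$, where $\Gamma$ depends only on $p$ and $\eta$.
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:locking} with $t=k\delta$, $\kappa=1$ and $r_1=r_2=(1-\eta)\delta$. If $\D(M,N)<s\le\delta$, take an $(s,ks)$-registration $\pi$ of $M$ and $N$. Then $|\pi|-r_1-r_2-\eta\ge1-4\eta$. Since $2/p\le2$, the estimate \eqref{eq:locking} gives $s\ge(1-\eta)(1-4\eta)^2\delta\ge(1-9\eta)\delta$.
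\end{proof}

\begin{theorem}[The Factor Three]\label{thm:length}
Let $1\le p<\infty$ and $k>0$. Then $\D\le\Dlen\le3\,\D$, and
\[
\sup_{\D(X,Y)>0}\frac{\Dlen(X,Y)}{\D(X,Y)}=3.
\]
The supremum is unchanged if $X$ and $Y$ are required to be finite. For $p>2$, it is also unchanged if their diameters are required to be at most any given positive number.
\end{theorem}

\begin{proof}
The inequalities follow from Proposition \ref{prop:upper}. Take $X,Y$ from Proposition \ref{prop:balls} and fix $0<\rho<(1-\eta)\delta$. The closed $\rho$-balls about $X$ and $Y$ are disjoint.

Let $(Z_\tau)$ be a continuous path from $X$ to $Y$. Let $\tau_1$ be the first time at which $\D(X,Z_\tau)=\rho$, and let $\tau_2$ be the last time at which $\D(Z_\tau,Y)=\rho$. The path lies in the first ball up to time $\tau_1$ and in the second from time $\tau_2$ onward, so $\tau_1<\tau_2$. Its length is therefore at least
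\[
\D(X,Z_{\tau_1})+\D(Z_{\tau_1},Z_{\tau_2})+\D(Z_{\tau_2},Y)\ge2\rho+(1-9\eta)\delta.
\]
Letting $\rho$ increase to $(1-\eta)\delta$ gives $\Dlen(X,Y)\ge(3-11\eta)\,\D(X,Y)$, and $\eta$ can be arbitrarily small. When $p>2$ and $\eta$ is fixed, the diameter bound in Proposition \ref{prop:balls} tends to zero with $\delta$.
\end{proof}

\begin{corollary}[Approximation by Length Metrics]
Let $1\le p<\infty$ and $k>0$. If $d$ is a length metric on pmm-spaces with $\D\le d\le\Lambda\D$, then $\Lambda\ge3$. The value $3$ is attained by $d=\Dlen$.
\end{corollary}

\begin{proof}
The $d$-length of a path is at least its $\D$-length, so $d\ge\Dlen$. Apply Theorem \ref{thm:length}.
\end{proof}

\begin{remark}
The metric $\D$ is incomplete \cite[Theorem 4.7]{Chhoa}, but this is not the source of the obstruction. By density, the lower bounds above remain valid when intermediate points are taken from the completion.

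We leave two restricted versions of Theorem \ref{thm:length} open. One is the optimal factor for $p\le2$ under a fixed diameter bound. The other is the optimal factor when $X$ and $Y$ are Euclidean. There, Theorem \ref{thm:planar} and the first-exit argument above place it between $2$ and $3$.
\end{remark}

\subsection{The Order of Contamination and Perturbation}

Call $N$ an \textbf{$r$-contamination} of $M$ if they have an $(r,0)$-registration. This holds, for example, for two measures on one space at total variation distance at most $r$. Call $N$ a \textbf{$t$-perturbation} of $M$ if they have a $(0,t)$-registration, that is, a coupling of distortion at most $t$.

\begin{corollary}[Non-Commutativity]\label{cor:order}
Let $1\le p<\infty$, $\delta\in(0,\frac12]$, $t>0$, $\kappa\ge1$ and $s<1$. There are finite pmm-spaces $X$ and $Y$ such that:
\begin{enumerate}[(A)]
\item $Y$ is obtained from $X$ by a $\delta$-contamination, a $t$-perturbation and a $\delta$-contamination, in that order;
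\item $Y$ cannot be obtained from $X$ by a $\kappa t$-perturbation, an $s$-contamination and a $\kappa t$-perturbation, in that order.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:locking} with $\eta<1-s$. The three paths in the proof of Proposition \ref{prop:upper}, built from the $(\delta,t)$-registration, give (A). With $r_1=r_2=0$, the estimate \eqref{eq:locking} shows that every partial coupling of mass at least $1-s$ between the two intermediate spaces has positive distortion. This gives (B).
\end{proof}

In particular, the two operations do not commute. If they did, the sequence in (A) could be rearranged into a $t$-perturbation followed by a $2\delta$-contamination, which (B) excludes when $2\delta\le s$.

\subsection{Related Work}\label{sec:related}

\subsubsection{Relation to the normalized distance of Chhoa et al.}

Chhoa et al.\ also define $\pgw_{\varepsilon,p}$, the least distortion of a probability measure whose marginals are at most $(1+\varepsilon)\mu_X$ and $(1+\varepsilon)\mu_Y$. From it they form
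\[
\pgw_p^k(X,Y)=\inf\Big\{\frac\varepsilon{1+\varepsilon}:\pgw_{\varepsilon,p}(X,Y)\le k\varepsilon\Big\}.
\]
Put $r=\varepsilon/(1+\varepsilon)$. Multiplying a nonzero measure by $c>0$ multiplies its distortion by $c^{2/p}$, so $\pgw_{\varepsilon,p}=(1-r)^{-2/p}\,\mpgw_{1-r,p}$. The exponent is given as $-1$ in \cite[Proposition 3.13]{Chhoa}, which is correct only for $p=2$. In general,
\[
\pgw_p^k=\inf\{r\in[0,1):\mpgw_{1-r,p}\le g(r)\},\qquad g(r)=kr(1-r)^{2/p-1}.
\]
Thus $\pgw_2^k=\mpgw_2^k$. For other exponents we have the following, part (B) of which restricts the range of \cite[Corollary 4.6]{Chhoa}.

\begin{proposition}[The Normalized Distance]\label{prop:normalized}
Let $1\le p<\infty$ and $k>0$.
\begin{enumerate}[(A)]
\item Theorem \ref{thm:midpoints} holds with $\pgw_p^k$ in place of $\D$ throughout.
\item $\pgw_p^k$ satisfies the triangle inequality if and only if $p\ge2$.
\end{enumerate}
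\end{proposition}

\begin{proof}
For (A), the upper bound uses the same two choices of $M$. For $r\le\frac12$ we have $kr/2\le g(r)\le2kr$. The proof of the lower bound therefore goes through with $t=g(\delta)$ and $\kappa=4$.

For (B), suppose first that $p\ge2$. Then $g(r)/r$ is nondecreasing, so $g(r_1)+g(r_2)\le g(r_1+r_2)$ when $r_1+r_2<1$. The triangle inequality follows from \eqref{eq:shifted}, the case $r_1+r_2\ge1$ being trivial.

Now let $p<2$ and put $t=2^{2/p}g(1/4)$, so that $2t=k(3/2)^{2/p-1}>k$. Take three blocks of $n$ points, carrying uniform masses $\frac12,\frac14,\frac14$, with distance $15n$ between different blocks. Define $X,Y,Z$ by the following distances within the three blocks:
\[
X:(10n-t,\ 13n,\ 12n),\qquad Y:(10n,\ 11n,\ 12n),\qquad Z:(10n+t,\ 11n,\ 14n).
\]
These are metrics for large $n$. Discarding the second block shows that $\pgw_p^k(X,Y)\le\frac14$, and discarding the third shows that $\pgw_p^k(Y,Z)\le\frac14$.

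If the triangle inequality held, there would be partial couplings $\pi_n$ of $X$ and $Z$, of mass $m_n\ge\frac12-o(1)$, with
\[
\dis_p(\pi_n)\le g(1-m_n)+o(1)\le k\,m_n^{2/p}+o(1).
\]
The values $12n$ and $13n$ differ by at least $n$ from every distance in $Z$, and pairs with $x=x'$ have measure at most $1/n$. By Markov's inequality, the mass of $\pi_n$ over the last two blocks of $X$ tends to zero. The value $10n-t$ differs by at least $2t$ from every distance in $Z$. Hence $\dis_p(\pi_n)\ge2t\,m_n^{2/p}-o(1)$, which contradicts $2t>k$.
\end{proof}

\subsubsection{Relation to geodesic results}

The closest positive results are Sturm's theorem for GW distances \cite{Sturm} and the theorem of Kazukawa, Nakajima and Shioya for the box distance \cite{KNS}. Bauer et al.\ \cite{BMNN} describe geodesics for GW distances with metric-valued kernels. The middle path in Proposition \ref{prop:upper} is Sturm's interpolation. Vikhrov \cite{Vikhrov} constructs bounded metric spaces with no exact Gromov-Hausdorff midpoint. That is a failure of attainment, since interpolation along almost optimal correspondences still gives approximate midpoints. Bai et al.\ \cite{Bai} use a penalized partial GW distance for shape interpolation; we make no claim about that distance. We know of no earlier results on midpoints or lengths for \eqref{eq:robust} with finite $p$.

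\subsubsection{Relation to robust estimation and sampling}

Gong, Nietert and Goldfeld \cite{GNG} prove the analogue of \eqref{eq:shifted} for squared Euclidean distances and use it for robust estimation. Theorem \ref{thm:locking} shows that \eqref{eq:shifted} has no converse: a registration cannot in general be split into two that divide its discarded mass and its distortion between them. For Wasserstein distances on $\R^d$, the order of a total variation corruption and a transport corruption is immaterial, as recorded by Nietert, Goldfeld and Shafiee \cite{NGS}. Corollary \ref{cor:order} shows that the corresponding statement for metric measure spaces is false. Finally, the variance computation in Lemma \ref{lem:survive} is the standard pairwise independence argument for sampling (see \cite{CG}), and the use of Bessel's inequality there is also standard.

\begin{thebibliography}{99}

\bibitem{Bai} Y. Bai, R. Diaz Martin, A. Kothapalli, H. Du, X. Liu and S. Kolouri. Partial Gromov-Wasserstein metric. arXiv:2402.03664, 2024.

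\bibitem{BMNN} M. Bauer, F. M\'emoli, T. Needham and M. Nishino. Metric geometry of Lebesgue, Wasserstein, and Gromov-Wasserstein spaces: submetries, curvature, and geodesics. arXiv:2608.11680, 2026.

\bibitem{BBI} D. Burago, Y. Burago and S. Ivanov. \textit{A Course in Metric Geometry}. American Mathematical Society, 2001.

\bibitem{Chapel} L. Chapel, M. Z. Alaya and G. Gasso. Partial optimal transport with applications on positive-unlabeled learning. In \textit{Advances in Neural Information Processing Systems}, 2020.

\bibitem{Chhoa} J. Chhoa, M. Ivanitskiy, F. Jiang, S. Li, D. McBride, T. Needham and K. O'Hare. Metric properties of partial and robust Gromov-Wasserstein distances. arXiv:2411.02198, 2024.

\bibitem{CG} B. Chor and O. Goldreich. On the power of two-point based sampling. \textit{Journal of Complexity}, 5:96--106, 1989.

\bibitem{CN} S. Chowdhury and T. Needham. Gromov-Wasserstein averaging in a Riemannian framework. In \textit{CVPR Workshops}, 2020.

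\bibitem{GNG} X. Gong, S. Nietert and Z. Goldfeld. Robust alignment via partial Gromov-Wasserstein distances. arXiv:2506.21507, 2025.

\bibitem{KNS} D. Kazukawa, H. Nakajima and T. Shioya. Topological aspects of the space of metric measure spaces. \textit{Geometriae Dedicata}, 218, 2024.

\bibitem{Memoli} F. M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \textit{Foundations of Computational Mathematics}, 11:417--487, 2011.

\bibitem{NGS} S. Nietert, Z. Goldfeld and S. Shafiee. Robust distribution learning with local and global adversarial corruptions. arXiv:2406.06509, 2024.

\bibitem{PCS} G. Peyr\'e, M. Cuturi and J. Solomon. Gromov-Wasserstein averaging of kernel and distance matrices. In \textit{International Conference on Machine Learning}, 2016.

\bibitem{RSZ} S. Raghvendra, P. Shirzadian and K. Zhang. A new robust partial $p$-Wasserstein-based metric for comparing distributions. arXiv:2405.03664, 2024.

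\bibitem{Sturm} K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. \textit{Memoirs of the American Mathematical Society}, 290, 2023.

\bibitem{Vikhrov} A. A. Vikhrov. Bounded spaces without a geodesic in the Gromov-Hausdorff class. arXiv:2611.11527, 2026.

\bibitem{Villani} C. Villani. \textit{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
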